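# High-dimensional regression and classification without eigenvalue conditions for walk-summable designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for weighted $L_1$ penalization deteriorate when the input variables are nearly collinear. We remove this dependence for sub-Gaussian inputs with an unknown walk-summable covariance matrix. This class contains all tree-structured and all totally positive Gaussian designs, however ill conditioned. The method is a stepwise regression that adds variables two at a time and deletes them one at a time. Its cost is polynomial in the problem size and logarithmic in the signal-to-noise ratio.

For the quadratic loss, with $s$ relevant variables among $p$, sub-Gaussian errors of scale $\sigma$ and $n\gtrsim s\log p$, the method has prediction error $O(\sigma^2s\log p/n)$. It selects the true model whenever every exchange of one relevant for one irrelevant variable costs at least $C\sigma^2\log p/n$ in mean square. Both results extend to smooth convex Bregman losses of bounded curvature, including the logistic deviance, if the signal and noise are of bounded scale and, for selection, $s^2\le n$.

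As a consequence, a walk-summable Gaussian graphical model whose nonzero partial correlations are at least $\tau$ in magnitude is learned in polynomial time from $O(\tau^{-2}\log p)$ observations, which is optimal. When also $s^2=o(n)$, the method supplies weights that give the weighted $L_1$ estimator the oracle property. In contrast, all componentwise weights fail on a strongly correlated autoregressive design.

**Keywords and phrases:** Convex loss, Factor width, Gaussian graphical model, Oracle property, Stepwise regression, Walk-summability.

## 1. INTRODUCTION

The Lasso (Tibshirani, 1996) and its weighted version (Zou, 2006) replace a search over subsets by a convex program. Huang et al. (2008) obtained the weights from marginal regressions in high-dimensional linear models. Jiang and Zhang (2013) carried this approach to convex Bregman losses, using componentwise regression (CR) and penalized componentwise regression (PCR). Their theory requires eigenvalues bounded away from zero and a visible marginal correlation for every relevant variable. They asked whether a better way of estimating weights could relax the marginal condition. Their simulations also point to the eigenvalue condition, since they use equicorrelated and autoregressive designs with correlations up to 0.9.

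Strong correlation is a difficulty for tractable methods in general. Best subset selection has prediction error $O(\sigma^2s\log p/n)$ whatever the conditioning of the design. Under a complexity assumption, no polynomial-time estimator with sparse output matches this on all fixed designs (Zhang et al., 2014). Coordinate-separable penalties face an unconditional obstruction (Zhang et al., 2017). Positive results for ill-conditioned random designs cover dependence graphs of low treewidth, a few outlying eigenvalues, or a few latent factors (Kelner et al., 2021, 2023, 2024). They use knowledge of the graph or of the covariance matrix.

Both designs simulated by Jiang and Zhang are *walk-summable* (Malioutov et al., 2006). So is every Gaussian design with nonnegative partial correlations, on a graph of any treewidth. Kelner et al. (2020) obtained guarantees free of condition numbers when the inputs and the output *jointly* form a walk-summable Gaussian model. That assumption restricts the regression coefficients. Here only the inputs are walk-summable, and the sparse coefficient vector is unrestricted in the linear model.

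We show that the guarantees of exhaustive search can then be attained, up to constants, by regression on pairs of variables. The covariance matrix and the sparsity need not be known. With sub-Gaussian inputs and errors and $n\gtrsim s\log p$, the prediction error has the minimax order for this class of designs. Selection is exact under a signal condition that is necessary at each design up to the factor $\log p$. Smooth convex losses of bounded curvature are covered when the signal and noise are of bounded scale, with $s^2\le n$ for selection. Applied node by node, the method learns walk-summable Gaussian graphical models with the optimal sample size.

The reason is structural. The inverse of every principal submatrix of a walk-summable covariance matrix is a sum of squares of linear forms in two variables. It follows that, when $m$ relevant variables are missing from a linear model, some pair recovers a fraction $1/m$ of the missing signal. No single variable need recover any appreciable part of it.

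Section 2 describes the method and states the main results. Section 3 applies them to classification and graphical models. Section 4 returns to the estimation of weights. Conditions and proofs are collected in the Appendices.

## 2. REGRESSION UNDER CONVEX LOSS FUNCTIONS

### 2.1 Losses and designs

Let $(\mathtt X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathtt X,Y)$, where $\mathtt X=(X_1,\ldots,X_p)^T$, $p\ge2$, and
$$E(Y\mid\mathtt X)=F^{-1}(\mathtt X^T\beta_0)\tag{1}$$
for a known link $F$. The support $S$ of $\beta_0$ has at most $s$ elements, where $s\ge1$. A concave function $q$ generates the Bregman divergence $Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)\ge0$. Put
$$\ell(\beta)=\frac1n\sum_{i=1}^nQ\{Y_i,F^{-1}(\mathtt X_i^T\beta)\},\qquad \mathrm q_j(y;\theta)=\frac{\partial^j}{\partial\theta^j}Q\{y,F^{-1}(\theta)\}.$$
By (1), the score $e=\mathrm q_1(Y;\mathtt X^T\beta_0)$ has conditional mean zero. We denote its sub-Gaussian scale by $\sigma$.

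Assume that $\Sigma=E(\mathtt X\mathtt X^T)$ is positive definite. An intercept may be included as a constant input when the other inputs are centered. Write
$$\|u\|_\Sigma^2=u^T\Sigma u,\qquad v(j\mid A)=\min_bE(X_j-\mathtt X_A^Tb)^2 .$$

Let $\mathbf R$ be the matrix of partial correlations. It has zero diagonal and off-diagonal entries $-(\Sigma^{-1})_{ij}/\{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}\}^{1/2}$. The matrix $\Sigma$ is *walk-summable* if the entrywise absolute value $|\mathbf R|$ has spectral radius less than one. No gap below one is required.

The class contains every $\Sigma$ whose inverse has nonpositive off-diagonal entries, is strictly diagonally dominant, or is supported on a tree. In particular, it contains $\Sigma_{ij}=\rho+(1-\rho)\mathrm I(i=j)$ and $\Sigma_{ij}=\rho^{|i-j|}$ for all $0\le\rho<1$.

Our proofs use a weaker property. Following Boman et al. (2005), a matrix has *factor width* at most $k$ if it is a finite sum of matrices $zz^T$, each $z$ having at most $k$ nonzero entries. Condition 1 in the Appendix asks that, for every small set $U$,
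$$\Xi\preceq\Sigma_{UU}^{-1}\preceq\kappa\,\Xi\quad\text{for some }\Xi=\Xi(U)\text{ of factor width at most }k.\tag{2}$$
For $k=1$, this is the usual sparse eigenvalue condition, up to rescaling of the variables. Larger $k$ permits unbounded condition numbers.

**Proposition 1.**

*(1) If $\Sigma$ is walk-summable, then (2) holds for every $U$ with $k=2$ and $\kappa=1$.*

*(2) If $\Sigma=\Sigma_0+\Lambda\Lambda^T$, where $\Sigma_0$ is walk-summable and $\Lambda$ is any matrix with $r$ columns, then (2) holds for every $U$ with $k=2r+2$ and $\kappa=1$.*

A matrix within constant factors of one of these, in the order $\preceq$, satisfies (2) with the same $k$ and a constant $\kappa$.

### 2.2 Prediction and selection by stepwise regression

For a set $T$, let $\widehat\beta(T)$ minimize $\ell$ among vectors supported on $T$, and let $L(T)$ be the minimum. At a level $\gamma>0$, two moves are allowed:

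* **Addition.** Replace $T$ by $T\cup A$, where $|A|\le k$, if $L(T)-L(T\cup A)\ge2k\gamma$.
* **Deletion.** Replace $T$ by $T\setminus\{j\}$, where $j\in T$, if $L(T\setminus\{j\})-L(T)\le\gamma/2$.

A set admitting neither move is called *$\gamma$-stable*.

*Stepwise regression of width $k$* starts from a set $T_{\rm init}$ that minimizes $L$ among sets of size at most $k$, and from a level $\gamma_0\ge L(T_{\rm init})$. At the current level $\gamma$, it makes moves in any order until it reaches a stable set $T_\gamma$. It then halves the level and continues from $T_\gamma$. To finish at a prescribed level $\gamma$, take $\gamma_0=2^t\gamma$ with the smallest admissible integer $t\ge0$.

Write $\widehat\beta_\gamma=\widehat\beta(T_\gamma)$. We call the case $k=2$ *pairwise regression*.

Throughout, constants depend only on $k$, $\kappa$, the loss and link, and the constants $K,B$ of Appendix A. In particular, they do not otherwise depend on $\Sigma$.

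**Theorem 1.** *There are constants $C_0,C_1,C$ with the following property. Assume Conditions 1–3 in the Appendix with $\bar s=C_0s$, and suppose $n\ge Cs\log p$. Put*
$$\gamma_*=C_1\sigma^2\log p/n .$$
*With probability at least $1-Cp^{-2}$, at every level $\gamma\ge\gamma_*$ of the path,*

*(1) at most $Cs$ moves are made, and every set visited has at most $Cs$ elements;*

*(2) $\|\widehat\beta_\gamma-\beta_0\|_\Sigma^2\le Cs\gamma$.*

For selection, define
$$v_j=\min_{A\subset S^c,\ |A|\le k-1}v\big(j\mid(S\setminus\{j\})\cup A\big),\qquad \Delta=\min_{j\in S}\beta_{0,j}^2v_j,\tag{3}$$
with $\Delta=\infty$ if $S$ is empty. For $k=2$, $\Delta$ is the least mean squared error incurred by exchanging one relevant variable for one irrelevant variable and refitting.

**Theorem 2.** *Assume the conditions of Theorem 1. Under Condition 3(b), assume also that $s^2\le n$. There is a constant $C_2$ such that*
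$$T_\gamma=S\quad\text{at every level of the path with }\gamma_*\le\gamma\le\Delta/C_2 .$$
*This holds with probability at least $1-Cp^{-2}$ under Condition 3(a), and at least $1-Cp^{-2}-Ce^{-\sqrt n}$ under Condition 3(b).*

Three comments explain these results.

First, the level $\gamma_*$ gives prediction error $O(\sigma^2s\log p/n)$. For $p\ge s^2$, this order cannot be improved over walk-summable designs, because it is already minimax at $\Sigma=I$ (Raskutti et al., 2011).

Second, $\Delta$ is the right measure of signal strength at each design. Take $k=2$ and a linear model with $N(0,\sigma^2)$ errors. The exchange attaining (3) produces an $s$-sparse vector $\beta'$ with a different support and $\|\beta'-\beta_0\|_\Sigma^2=\Delta$. The Kullback–Leibler divergence between the two sampling distributions is $n\Delta/(2\sigma^2)$. Hence no procedure selects consistently at both unless $n\Delta/\sigma^2\to\infty$. The remaining factor $\log p$ is needed at $\Sigma=I$ (Wainwright, 2009).

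Last, each level requires $O(sp^k)$ convex fits with $O(s)$ variables. For the quadratic loss, the number of levels down to $\gamma_*$ is $O_P\{\log n+\log(1+\|\beta_0\|_\Sigma/\sigma)\}$. For the logistic deviance with $\sigma=1$, it is $O(\log n)$.

### 2.3 Comparison with previous results

For designs satisfying (2), our results need neither the eigenvalue condition nor the marginal correlation condition of Jiang and Zhang (2013), their Conditions 4 and 5. Our assumptions are not weaker in every respect. We constrain the irrelevant inputs through (2), and we require sub-Gaussian tails. Bounded curvature also excludes the exponential loss and the Poisson deviance with log link.

The closest work is Kelner et al. (2020). They use the stability of walk-summability under conditioning and marginalization, together with electrical network estimates. Their regression result requires the joint law of $(\mathtt X,Y)$ to be walk-summable. This fails even for independent inputs when $Y=X_1+X_2+X_3$ plus a small noise. Theorems 1 and 2 have no such restriction, and Section 3.2 improves their sample size in their own setting.

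Kelner et al. (2021) treat all Gaussian designs with a known graph of low treewidth. Neither that class nor ours contains the other. Kelner et al. (2023) enlarge the dictionary by combinations of variables, an idea related to our additions. Das and Kempe (2008) solve subset selection for special covariance structures, including exponential decay, when the covariances are given exactly. Known selection conditions for exhaustive search take a minimum over all competing subsets (Guo et al., 2020). Theorem 2 shows that single exchanges suffice for walk-summable designs.

With $k=1$, our method is a variant of forward–backward selection (Zhang, 2011; Liu et al., 2014), and we follow the pattern of those analyses. The forward estimate is also related to weak submodularity (Das and Kempe, 2011; Elenberg et al., 2018). The new ingredient is Lemma 1, which derives the forward, backward and identifiability estimates from factor width.

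## 3. APPLICATIONS

### 3.1 Classification

Let $Y\in\{0,1\}$. Define $\widehat\phi(\mathtt x)=\mathrm I\{F^{-1}(\mathtt x^T\widehat\beta_{\gamma_*})>1/2\}$, and let $\phi_{\rm B}$ be the Bayes rule. Write $\mathcal R$ for the misclassification probability given the training sample.

**Theorem 3.** *Assume the conditions of Theorem 1, with Condition 3(b) and a Lipschitz $F^{-1}$. With probability at least $1-Cp^{-2}$,*
$$\mathcal R(\widehat\phi)-\mathcal R(\phi_{\rm B})\le C(s\log p/n)^{1/2}.$$

For the logistic deviance, one can take $\sigma=1$. With a bounded signal, pairwise regression is therefore Bayes consistent on every sub-Gaussian walk-summable design when $p\to\infty$ and $s\log p=o(n)$.

### 3.2 Gaussian graphical models

Suppose that we observe $n$ copies of $\mathtt X\sim N(0,\Sigma)$ and wish to recover the graph of nonzero partial correlations. Regress each variable on the others by pairwise regression, using the quadratic loss and $\gamma_0=L(T_{\rm init})$. Stop at the first level for which
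$$\gamma\le8C_1L(T_\gamma)\log p/n,\tag{4}$$
and report $T_\gamma$ as the neighborhood. Here $C_1$ is an absolute constant, so the procedure uses no parameter of the model.

**Theorem 4.** *Let $\Sigma$ be walk-summable, with every nonzero partial correlation at least $\tau\in(0,1)$ in absolute value. There are absolute constants $C,c>0$ such that the following hold.*

*(1) If $n\ge C\tau^{-2}\log p$, then with probability at least $1-C/p$ the procedure recovers the graph, using $O(p^3\tau^{-2}\log n)$ least squares fits.*

*(2) If $\tau\le1/2$, $p\ge5$ and $n\le c\tau^{-2}\log p$, then every procedure errs with probability at least $1/2$ on some such model.*

Let $d$ be the maximum degree. The polynomial-time methods of Kelner et al. (2020) use $O(d\tau^{-4}\log p)$ observations for walk-summable models, and $O\{d\tau^{-2}\log(1/\tau)\log p\}$ when all partial correlations are nonnegative. Misra et al. (2020) use $O(d\tau^{-2}\log p)$ observations for general models, with running time $p^{O(d)}$. Part (1) attains the information-theoretic order in polynomial time. Part (2) is essentially the bound of Wang et al. (2010), recorded to show that it applies within this class.

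## 4. ESTIMATION OF WEIGHTS

We now consider the weighted $L_1$ criterion
$$\ell(\beta)+\lambda\sum_{j=1}^pw_j|\beta_j|,\tag{5}$$
where $w_j=\infty$ forces $\beta_j=0$.

### 4.1 Componentwise regression

Let $\mathbf x_j$ and $\mathbf y$ be the vectors of observations on $X_j$ and $Y$. Call the weights *componentwise* if $w_j=\omega_n(\mathbf x_j,\mathbf y)$ for a measurable function $\omega_n$ with values in $(0,\infty]$. This includes the Lasso, CR, and PCR with any fixed sequence of tuning parameters.

**Theorem 5.** *Let $p=n^6$ and $\mathtt X\sim N(0,\Sigma)$, where $\Sigma_{ij}=\rho^{|i-j|}$ and $\rho=(1-n^{-2})^{1/2}$. Let*
$$Y=n(X_2-\rho X_1)+\epsilon,$$
*with an independent $\epsilon\sim N(0,1)$, and use the quadratic loss. Then $s=2$, $\|\beta_0\|_\Sigma=1$ and $\Delta\ge1/2$ for $n\ge2$. For any componentwise weights,*
$$\inf\|\widehat\beta-\beta_0\|_\Sigma\ge1-o_P(1),$$
*where the infimum is over all $\lambda>0$ and all minimizers $\widehat\beta$ of (5).*

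Thus no componentwise rule improves on the zero estimator in this example. Pairwise regression selects the true model and has squared error $O_P(\log n/n)$. Kelner et al. (2021) used the related random walk design as a hard case for the Lasso. Theorem 5 allows the weights to depend on the response.

### 4.2 Pairwise regression

Set $w_j=|\widehat\beta_{\gamma,j}|^{-1}$, and define
$$H=E\{\mathrm q_2(Y;\mathtt X^T\beta_0)\mathtt X\mathtt X^T\},\qquad \Omega=E(e^2\mathtt X_S\mathtt X_S^T).$$

**Theorem 6.** *Assume the conditions of Theorem 2, with $S\ne\emptyset$, $n,p\to\infty$, $s^2=o(n)$ and $\gamma_*\le\gamma\le\Delta/C_2$. Suppose that $\Omega\succeq c\sigma^2\Sigma_{SS}$ for a constant $c>0$, and that $\lambda=o[\sigma\{\Delta/(ns)\}^{1/2}]$. Then any minimizer $\widehat\beta$ of (5) satisfies*

*(1) $P\{\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta_0)\}\to1$;*

*(2) for every deterministic sequence of nonzero $a\in\mathbb R^S$,*
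$$\frac{\sqrt n\,a^T(\widehat\beta_S-\beta_{0,S})}{(a^TH_{SS}^{-1}\Omega H_{SS}^{-1}a)^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

The assumption on $\Omega$ is relative to $\Sigma_{SS}$. It allows the eigenvalues of both matrices to tend to zero at any rate.

## APPENDIX A. CONDITIONS

**Condition 1.** For fixed $k\ge1$ and $\kappa\ge1$, (2) holds for every $U$ with $|U|\le\bar s$.

**Condition 2.** For a constant $K$, every $u\ne0$ and every real $t$,
$$E\exp\{(u^T\mathtt X)^2/(K^2\|u\|_\Sigma^2)\}\le2,\qquad E\{\exp(te)\mid\mathtt X\}\le\exp(\sigma^2t^2/2).$$
For centered Gaussian inputs, $K$ is an absolute constant.

**Condition 3.** One of the following holds.

3(a). $Q(y,\mu)=(y-\mu)^2/2$, and $F$ is the identity.

3(b). For a constant $B$, we have $0<\mathrm q_2\le B$, $|\mathrm q_3|\le B$, $\|\beta_0\|_\Sigma\le B$ and $\sigma\le B$. Moreover, for every finite $t$, $\mathrm q_2(y;\theta)$ is bounded away from zero over all $y$ and $|\theta|\le t$.

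## APPENDIX B. SOME TECHNICAL LEMMAS

From here on, $\|\cdot\|$ means $\|\cdot\|_\Sigma$, and $|\cdot|_2$ is the Euclidean norm. For a set $T$, write
$$U=S\cup T,\quad I=S\setminus T,\quad J=T\setminus S,\quad m=|I|,\quad f=|J|,\quad\Theta=\Sigma_{UU}^{-1}.$$
Recall that $1/\Theta_{jj}=v(j\mid U\setminus\{j\})$.

We use three standard estimates (see Vershynin, 2018). Each holds with probability at least $1-2\exp(-x)$.

* **(P1)** Let $V$ be a fixed subspace of dimension $d$, with $d+x\le n$, and let $h(\mathtt X,Y)$ be bounded by one. For all $u,u'\in V$, the sample mean of $h\,(\mathtt X^Tu)(\mathtt X^Tu')$ differs from its expectation by at most $C\{(d+x)/n\}^{1/2}\|u\|\|u'\|$.
* **(P2)** The projection of $\mathbf e=(e_1,\ldots,e_n)^T$ on a $d$-dimensional subspace determined by the inputs has Euclidean norm at most $C\sigma(d+x)^{1/2}$.
* **(P3)** Over a class of sets of VC dimension $d$, frequencies from $N$ independent observations differ from probabilities by at most $C\{(d+x)/N\}^{1/2}$.

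The first two follow from Condition 2 and a net of the sphere, using Bernstein's inequality for (P1).

### B.1 Lemma 1

**Lemma 1.** *Assume Condition 1, and let $|U|\le\bar s$.*

*(a) For $u$ supported on $U$, $\sum_{j\in U}u_j^2/\Theta_{jj}\le k\kappa\|u\|^2$.*

*(b) All but at most $2k\kappa m$ indices $j\in T$ satisfy $v(j\mid T\setminus\{j\})\le2/\Theta_{jj}$.*

*(c) Let $g\in\mathbb R^U$ vanish on $T$. Suppose that $(g^Tu)^2\le t\|u\|^2$ whenever $u$ is supported on $T$ and at most $k$ elements of $I$. Then $g^T\Theta g\le\kappa mt$.*

*(d) $\sum_{j\in I}v_j\Theta_{jj}\le k\kappa(m+f)$.*

*Proof.* Let $\Xi$ be as in (2). A $k$-sparse vector $z$ satisfies $zz^T\preceq k\operatorname{diag}(zz^T)$. Therefore
$$\Theta\preceq\kappa\Xi\preceq k\kappa\operatorname{diag}(\Xi)\preceq k\kappa\operatorname{diag}(\Theta).$$
Inversion gives (a).

For (b), write $\Sigma_{TT}^{-1}=\Theta_{TT}-N$, where $N=\Theta_{TI}\Theta_{II}^{-1}\Theta_{IT}$. The matrix $N$ has rank at most $m$, and $0\preceq N\preceq\Theta_{TT}\preceq k\kappa\operatorname{diag}(\Theta_{TT})$. Hence $\sum_{j\in T}N_{jj}/\Theta_{jj}\le k\kappa m$. At most $2k\kappa m$ terms exceed $1/2$, and the other indices satisfy (b).

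Now fix $A\subset U$ and put $\Gamma=(\Theta_{AA})^{-1}$. By the Schur complement formula, $z^T\Gamma z$ is the minimum of $\|u\|^2$ over vectors $u$ supported on $U$ with $u_A=z$. Write $\Xi_{AA}=\sum_lz_lz_l^T$ with $k$-sparse $z_l$, and let $u_l$ be the minimizer for $z_l$. Then
$$\sum_l\|u_l\|^2=\operatorname{tr}(\Xi_{AA}\Gamma)\le|A|.\tag{B.1}$$
For a graph Laplacian, this trace computation is Foster's identity for effective resistances.

For (c), take $A=I$. Since $g$ vanishes on $T$,
$$g^T\Theta g\le\kappa\sum_l(g_I^Tz_l)^2=\kappa\sum_l(g^Tu_l)^2\le\kappa tm .$$

For (d), take $A=I\cup J$. If $j\in I$ and $z_{l,j}\ne0$, then $u_l$ involves at most $k-1$ variables outside $S$. Thus $v_jz_{l,j}^2\le\|u_l\|^2$. Each $l$ has at most $k$ such indices $j$, so (B.1) gives
$$\sum_{j\in I}v_j\Theta_{jj}\le\kappa\sum_l\sum_{j\in I}v_jz_{l,j}^2\le k\kappa(m+f).\qquad\square$$

### B.2 Lemma 2

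Put $D(\beta,\beta')=\ell(\beta)-\ell(\beta')-\nabla\ell(\beta')^T(\beta-\beta')$. Let $\nu=C\sigma(\log p/n)^{1/2}$, with a constant large enough for Lemmas 2 and 3.

**Lemma 2.** *Assume Conditions 2–3, $\bar s\ge s$ and $n\ge C\bar s\log p$. There are positive constants $\mu_1,\mu_2,R$, independent of $\bar s$, such that the following hold with probability at least $1-Cp^{-2}$. Under Condition 3(a), $R=\infty$.*

*(a) For every $\bar s$-sparse $u$, $|\nabla\ell(\beta_0)^Tu|\le\nu|\operatorname{supp}u|^{1/2}\|u\|$.*

*(b) If the union of the supports of $\beta,\beta'$ has size at most $\bar s$, then $D(\beta,\beta')\le\mu_2\|\beta-\beta'\|^2/2$. If also $\|\beta\|,\|\beta'\|\le R$, then $D(\beta,\beta')\ge\mu_1\|\beta-\beta'\|^2/2$.*

*(c) If $|S\cup T|\le\bar s$, then $\widehat\beta(T)$ exists and is unique. Both it and $\beta_0$ have norm at most $R-1$.*

*Proof.* By (P1) and a union bound over supports,
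$$\tfrac12\|u\|^2\le\frac1n\sum_i(\mathtt X_i^Tu)^2\le2\|u\|^2\quad\text{for all $\bar s$-sparse }u.\tag{B.2}$$
Apply (P2) to the span of each set of $d\le\bar s$ columns, with $x=4d\log p$. Together with (B.2), this gives (a). The upper bound in (b) follows from (B.2) and bounded curvature. Under Condition 3(a), the remaining assertions also follow from (B.2).

Assume Condition 3(b). By the Paley–Zygmund inequality, $P(|\mathtt X^Tu|\ge\|u\|/2)\ge2c_0$, where $c_0>0$ depends only on $K$. Apply (P3) on each support. For every $\bar s$-sparse $u$, at least $c_0n$ observations then satisfy $|\mathtt X_i^Tu|\ge\|u\|/2$.

Let $\beta,\beta'$ be as in (b), with norms at most $r$. By (B.2) and Markov's inequality, both linear predictors are bounded by $(8/c_0)^{1/2}r$ at all but $c_0n/2$ observations. The local lower bound on $\mathrm q_2$ gives
$$D(\beta,\beta')\ge\mu(r)\|\beta-\beta'\|^2/2$$
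for some $\mu(r)>0$.

Use this with $r=B+1$. If $\delta$ is supported on $S\cup T$ and $\|\delta\|\ge1$, convexity and (a) yield
$$\ell(\beta_0+\delta)-\ell(\beta_0)\ge\{\mu(B+1)/2-\nu\bar s^{1/2}\}\|\delta\|\ge\mu(B+1)\|\delta\|/4 .$$
On the other hand, $\ell(0)-\ell(\beta_0)\le\nu s^{1/2}B+\mu_2B^2/2\le C$. Thus the vectors supported on $T$ with $\ell(\beta)\le\ell(0)$ lie in a ball of constant radius. Choosing $R$ accordingly and setting $\mu_1=\mu(R)$ proves (b) and (c). $\square$

### B.3 Lemma 3

Let $\beta^\circ=\widehat\beta(S)$ be the oracle estimator.

**Lemma 3.** *Assume the conditions of Lemma 2, and $s^2\le n$ under Condition 3(b). With the probability stated in Theorem 2,*

*(a) $|\nabla\ell(\beta^\circ)^Tu|\le\nu|\operatorname{supp}u\setminus S|^{1/2}\|u\|$ whenever $|S\cup\operatorname{supp}u|\le\bar s$;*

*(b) $(\beta_j^\circ-\beta_{0,j})^2v(j\mid S\setminus\{j\})\le\nu^2$ for every $j\in S$.*

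*Proof.* Let $J=\operatorname{supp}u\setminus S$ and $f=|J|$. The left side of (a) vanishes if $f=0$.

Assume first Condition 3(a). Let $\mathbf X$ be the design matrix and $P_S$ the projection on its columns in $S$. Then $\nabla\ell(\beta^\circ)^Tu=\mathbf e^T(I_n-P_S)\mathbf Xu/n$. For each $J$, the vector $(I_n-P_S)\mathbf Xu$ ranges over a space of dimension at most $f$. Now (P2) with $x=4f\log p$, a union bound and (B.2) prove (a).

Given the inputs, $\beta_j^\circ-\beta_{0,j}$ is sub-Gaussian. By (B.2), its variance parameter is at most $2\sigma^2/\{nv(j\mid S\setminus\{j\})\}$. This proves (b).

Assume now Condition 3(b), and put $b=\beta^\circ-\beta_0$. Lemma 2 gives $\mu_1\|b\|^2/2\le|\nabla\ell(\beta_0)^Tb|$. By (P2) and (B.2),
$$\|b\|\le C\sigma\{(s+\log p)/n\}^{1/2}.\tag{B.3}$$
The population version of the curvature argument in Lemma 2 gives $c\Sigma\preceq H\preceq B\Sigma$.

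We also need a fourth moment bound. For a fixed unit vector $z$ and a fixed set of $t$ observations, Condition 2 bounds the sum of $(\mathtt X_i^Tz)^2$ over that set by $K^2(t\log2+x)$, except with probability $\exp(-x)$. Take a net of the unit sphere of $\mathbb R^S$ and a union bound over sets of observations. With probability at least $1-C\exp(-\sqrt n)$, for all $t$ and all unit $z\in\mathbb R^S$, the $t$ largest terms sum to at most $C\{\sqrt n+t\log(3n/t)\}$. The $t$th largest term is thus at most $C\{\sqrt n/t+\log(3n/t)\}$. Squaring and summing over $t$ gives
$$\frac1n\sum_i(\mathtt X_i^Tz)^4\le C\|z\|^4\quad\text{for all }z\in\mathbb R^S.\tag{B.4}$$

By Taylor's formula,
$$\nabla\ell(\beta^\circ)^Tu=\nabla\ell(\beta_0)^Tu+b^THu+r(u),\tag{B.5}$$
where (B.2), (B.4) and the bound on $\mathrm q_3$ give
$$|r(u)|\le|b^T\{\nabla^2\ell(\beta_0)-H\}u|+C\|b\|^2\|u\|.\tag{B.6}$$
By (P1) and a union bound over $J$, the first term is at most $C\|b\|\|u\|[\{s+(f+1)\log p\}/n]^{1/2}$. Using (B.3), $s^2\le n$ and $\sigma\le B$, we obtain
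$$|r(u)|\le C\sigma\{(f+1)\log p/n\}^{1/2}\|u\|.\tag{B.7}$$

To prove (a), subtract from $u$ its $H$-orthogonal projection on $\mathbb R^S$, and call the result $u'$. Then $\nabla\ell(\beta^\circ)^Tu=\nabla\ell(\beta^\circ)^Tu'$, $b^THu'=0$ and $\|u'\|\le C\|u\|$. For each $J$, the vector $u'$ lies in a deterministic space of dimension $f$. Thus (P2), a union bound, (B.5) and (B.7) give (a).

Finally, for $a\in\mathbb R^S$, take $u=H_{SS}^{-1}a$ in (B.5). Then
$$a^Tb=-\nabla\ell(\beta_0)^Tu-r(u),\qquad\|u\|^2\asymp a^T\Sigma_{SS}^{-1}a.\tag{B.8}$$
Let $a$ range over the coordinate vectors. Then (P2) and (B.7) prove (b). $\square$

### B.4 Lemma 4

**Lemma 4.** *Assume Condition 1 and the event of Lemma 2. Let $C_1$ be sufficiently large, let $\gamma\ge\gamma_*$, and let $T$ be $\gamma$-stable with $|U|\le\bar s$. Then*
$$L(T)-\ell(\beta_0)\le C\gamma s,\qquad\|\widehat\beta(T)-\beta_0\|^2\le C\gamma s,\qquad|T|\le Cs.\tag{B.9}$$
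*On the event of Lemma 3, we also have*
$$\|\widehat\beta(T)-\beta^\circ\|^2\le C\gamma m,\qquad f\le Cm.\tag{B.10}$$
*Neither $C$ nor $C_1$ depends on $\bar s$.*

*Proof.* Let $(\beta,s')$ be $(\beta_0,s)$ or $(\beta^\circ,0)$, and put $\delta=\widehat\beta(T)-\beta$. Let $g$ be the restriction of $\nabla\ell\{\widehat\beta(T)\}$ to $U$. It vanishes on $T$.

First consider additions. Let $u\neq0$ be supported on $T\cup A$, where $A\subset I$ and $|A|\le k$. Minimizing the upper bound of Lemma 2(b) along $u$ gives
$$2k\gamma>L(T)-L(T\cup A)\ge(g^Tu)^2/(2\mu_2\|u\|^2).$$
By Lemma 1(c), $g^T\Theta g\le4k\kappa\mu_2\gamma m$. The lower bound of Lemma 2(b) now gives
$$L(T)-\ell(\beta)\le g^T\delta-\frac{\mu_1}2\|\delta\|^2\le\frac{g^T\Theta g}{2\mu_1}\le C\gamma m.\tag{B.11}$$

Next consider deletions. For $j\in J$, the $j$th coefficient of $\widehat\beta(T)$ is $\delta_j$. Replace $X_j$ in the fitted predictor by its population projection on the other variables in $T$. Since $g$ vanishes on $T$, Lemma 2(b) yields
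$$\gamma/2<L(T\setminus\{j\})-L(T)\le\mu_2\delta_j^2v(j\mid T\setminus\{j\})/2 .$$
Sum over those $j\in J$ that satisfy the inequality of Lemma 1(b), and apply Lemma 1(a). This gives
$$f\le2k\kappa m+2k\kappa\mu_2\|\delta\|^2/\gamma.\tag{B.12}$$

Last, Lemma 2(a) or Lemma 3(a), according to the choice of $\beta$, gives
$$L(T)-\ell(\beta)\ge\frac{\mu_1}2\|\delta\|^2-\nu(f+s')^{1/2}\|\delta\|\ge\frac{\mu_1}4\|\delta\|^2-\frac{\nu^2(f+s')}{\mu_1}.$$
Combine this with (B.11), and substitute (B.12). Since $\nu^2/\gamma\le C/C_1$, the resulting multiple of $\|\delta\|^2$ on the right can be absorbed when $C_1$ is large. Thus $\|\delta\|^2\le C\gamma(m+s')$, and (B.12) gives $f\le C(m+s')$. Together with (B.11) and $m\le s$, these are the assertions. $\square$

## APPENDIX C. PROOFS OF THE MAIN RESULTS

### C.1 Proof of Proposition 1

Part (1) follows from known facts (Boman et al., 2005; Kelner et al., 2020). We include a direct proof.

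Rescale the variables so that $\Sigma^{-1}=I_p-\mathbf R$. The vector $h=(I_p-|\mathbf R|)^{-1}\mathbf 1$ is positive, and $|\mathbf R|h=h-\mathbf 1$. Consequently,
$$y^T\Sigma^{-1}y=\sum_{i<j}|\mathbf R_{ij}|h_ih_j\Big\{\frac{y_i}{h_i}-\operatorname{sign}(\mathbf R_{ij})\frac{y_j}{h_j}\Big\}^2+\sum_i\frac{y_i^2}{h_i}.$$
So $\Sigma^{-1}$ has factor width at most two.

The quadratic form of $\Sigma_{UU}^{-1}$ is obtained by minimizing over the coordinates outside $U$, one at a time. The terms involving a coordinate $t$ have the form $\sum_l(a_lt-b_l)^2$, where each $b_l$ is a multiple of one other coordinate. By Lagrange's identity, their minimum over $t$ is
$$\sum_{l<l'}(a_lb_{l'}-a_{l'}b_l)^2\Big/\sum_la_l^2 .$$
This again has factor width at most two, which proves (1).

For (2), write $(\Sigma_{0,UU})^{-1}=VV^T$, where the columns of $V$ are 2-sparse. Then
$$y^T\Sigma_{UU}^{-1}y=\min_{z\in\mathbb R^r}|\widetilde y-Gz|_2^2,\qquad \widetilde y=\binom{V^Ty}{0},\quad G=\binom{V^T\Lambda_U}{I_r}.$$
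The minimum equals $\det([G\ \widetilde y]^T[G\ \widetilde y])/\det(G^TG)$. By the Cauchy–Binet formula, it is a sum of squares of linear forms in $r+1$ entries of $\widetilde y$. Each form involves at most $2r+2$ entries of $y$. $\square$

### C.2 Proof of Theorem 1

Work on the event of Lemma 2, and put
$$G_\gamma(T)=L(T)-\ell(\beta_0)+\gamma|T|.$$
Every move decreases $G_\gamma$ by at least $\gamma/2$. If $|S\cup T|\le\bar s$, Lemma 2 gives
$$L(T)-\ell(\beta_0)\ge-\nu^2(|T|+s)/(2\mu_1).\tag{C.1}$$
For $C_1$ large and $\gamma\ge\gamma_*$, it follows that $G_\gamma(T)\ge\gamma(|T|-s)/2$.

Choose a constant $C_3\ge k+1$ so large that (B.9) implies $|T|\le C_3s$ and $G_{\gamma/2}(T)\le C_3s\gamma/2$. This choice does not depend on $\bar s$. Then choose an integer $C_0\ge2C_3+k+2$.

We show by induction that each level $\gamma\ge\gamma_*$ starts from a set with $|T|\le C_3s$ and $G_\gamma(T)\le C_3s\gamma$. This is true at $\gamma_0$, because $\ell(\beta_0)\ge0$ and $L(T_{\rm init})\le\gamma_0$.

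Suppose it is true at $\gamma$. A move from a set of size at most $(2C_3+1)s$ leads to a set with $|S\cup T|\le\bar s$. For the new set,
$$\gamma(|T|-s)/2\le G_\gamma(T)\le C_3s\gamma .$$
Its size is therefore again at most $(2C_3+1)s$. The same inequalities show that at most $(2C_3+1)s$ moves occur.

The level ends at a stable set to which (B.9) applies. This proves both assertions at $\gamma$, and gives the induction hypothesis at $\gamma/2$. $\square$

### C.3 Proof of Theorem 2

Take $T=T_\gamma$, and work on the events of Lemmas 2 and 3. By the preceding proof, (B.10) applies. If $m=0$, it gives $f=0$, and so $T=S$.

Suppose that $m\ge1$. For $C_2$ large, $\nu^2\le\Delta/4$. Since $v_j\le v(j\mid S\setminus\{j\})$, Lemma 3(b) implies
$$\operatorname{sign}(\beta^\circ_j)=\operatorname{sign}(\beta_{0,j}),\qquad(\beta_j^\circ)^2v_j\ge\Delta/4\qquad(j\in S).\tag{C.2}$$
The vector $\widehat\beta(T)$ vanishes on $I$. By Lemma 1(a), the Cauchy–Schwarz inequality and Lemma 1(d),
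$$\|\widehat\beta(T)-\beta^\circ\|^2\ge\frac1{k\kappa}\sum_{j\in I}\frac{(\beta_j^\circ)^2}{\Theta_{jj}}\ge\frac{\Delta}{4k\kappa}\sum_{j\in I}\frac1{v_j\Theta_{jj}}\ge\frac{\Delta m^2}{4k^2\kappa^2(m+f)}.$$
Now (B.10) gives $\Delta\le C\gamma$. This contradicts $\gamma\le\Delta/C_2$ when $C_2$ is large. $\square$

### C.4 Proof of Theorem 3

The excess risk of a plug-in rule is at most twice the $L_1$ error of its probability estimate (Devroye et al., 1996, Theorem 2.2). Since $F^{-1}$ is Lipschitz, this error is at most $C\|\widehat\beta_{\gamma_*}-\beta_0\|$. Apply Theorem 1. $\square$

### C.5 Proof of Theorem 4

Fix a node $i$ with neighborhood $S$. The operator norm of $\mathbf R$ is at most that of $|\mathbf R|$, so $\sum_j\mathbf R_{ij}^2<1$. We may therefore take $s=\max(|S|,1)\le\tau^{-2}$.

The regression of $X_i$ on the other variables has independent Gaussian errors with variance $\sigma^2=1/(\Sigma^{-1})_{ii}$. Proposition 1 gives Condition 1. Moreover, $\beta_{0,j}=-(\Sigma^{-1})_{ij}/(\Sigma^{-1})_{ii}$ and $v_j\ge1/(\Sigma^{-1})_{jj}$. Hence $\Delta\ge\tau^2\sigma^2$.

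With probability at least $1-Cp^{-2}$, the events of Lemmas 2 and 3 hold and $\sigma^2/3\le\ell(\beta_0)\le\sigma^2$. By (C.1) and (B.9), at each level $\gamma\ge\gamma_*$,
$$\sigma^2/4\le L(T_\gamma)\le\sigma^2+Cs\gamma .$$
Likewise, $\gamma_0\ge\sigma^2/4\ge\gamma_*$.

If (4) fails at a level $\gamma\ge\gamma_*$, then $\gamma/2>\gamma_*$. Thus the procedure stops at a level not below $\gamma_*$. At that level, (4) and the sample size condition give $\gamma\le8\gamma_*+\gamma/2$. Hence $\gamma\le16\gamma_*\le\Delta/C_2$, and Theorem 2 gives $T_\gamma=S$.

To count the levels, put $W=S\cup\{i\}$ and write $\Sigma_{WW}^{-1}=\sum_lz_lz_l^T$ with 2-sparse $z_l$. Then $\sum_lz_{l,i}^2=\sigma^{-2}$ and $\sum_l\|z_l\|^2=|W|$. So some regression of $X_i$ on at most one variable has residual variance at most $(s+1)\sigma^2$. Except with probability $\exp(-cn)$, this gives $\gamma_0\le(s+1)\sigma^2$. There are thus $O(\log n)$ levels, each requiring $O(sp^2)$ fits. A union bound over the nodes proves (1).

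For (2), consider the $\binom p2$ correlation matrices having a single pair with correlation $\tau$ and no other correlations. They are walk-summable and have distinct graphs. Each has Kullback–Leibler divergence $-\frac12\log(1-\tau^2)\le\tau^2$ from $N(0,I_p)$. Fano's inequality completes the proof. $\square$

### C.6 Proof of Theorem 5

The residual variances of $X_1$ and $X_2$ given all other inputs are $n^{-2}$ and $n^{-2}/(1+\rho^2)$. This gives $\Delta\ge1/2$, and also
$$\|\widehat\beta-\beta_0\|\ge|\widehat\beta_1/n+\rho|.\tag{C.3}$$
The variable $n(X_2-\rho X_1)$ is standard normal and independent of $X_1$.

Let $\mathcal J=\{1+ln^3:1\le l\le n^2\}$. The correlations among $Y$, $X_1$ and the $X_j$, $j\in\mathcal J$, are all $O\{\exp(-n/2)\}$. The Kullback–Leibler divergence of their sampling distribution from the product of its marginals is therefore $O\{n^5\exp(-n)\}$. In establishing events that involve only these columns, we may treat the columns as independent.

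Put $\mathcal J'=\{j\in\mathcal J:w_j\le w_1\}$ and $t=n^{-1/4}/2$. By exchangeability, $|\mathcal J'|\ge2t|\mathcal J|$ with probability tending to one. Apply (P3) to slabs in $\mathbb R^n$. Uniformly over Euclidean unit vectors $\alpha$, the fraction of $j\in\mathcal J$ with $|\alpha^T\mathbf x_j|\le t$ is at most $t+O_P(n^{-1/2})$.

With probability tending to one, then, $\max_{j\in\mathcal J'}|\alpha^T\mathbf x_j|>t$ for every such $\alpha$. By separation, the convex hull of $\{\pm\mathbf x_j:j\in\mathcal J'\}$ contains the Euclidean ball of radius $t$.

Let $\widehat\beta$ minimize (5) for any $\lambda>0$. Comparison with zero gives $|\mathbf X\widehat\beta|_2\le2|\mathbf y|_2$. The same fitted vector is therefore produced by coefficients supported on $\mathcal J'$ with $L_1$ norm at most $2|\mathbf y|_2/t$. If $w_1<\infty$, optimality implies
$$w_1|\widehat\beta_1|\le\sum_jw_j|\widehat\beta_j|\le2w_1|\mathbf y|_2/t .$$
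If $w_1=\infty$, then $\widehat\beta_1=0$. In either case $|\widehat\beta_1|=O_P(n^{3/4})$, uniformly in $\lambda$ and in the minimizer. Apply (C.3). $\square$

### C.7 Proof of Theorem 6

By Theorem 2, with probability tending to one, $w_j=|\beta_j^\circ|^{-1}$ on $S$ and $w_j=\infty$ elsewhere. Let $\Theta=\Sigma_{SS}^{-1}$. By (C.2), $\Theta_{jj}/(\beta_j^\circ)^2\le4/\Delta$. For $\delta\in\mathbb R^S$, Lemma 1(a) gives
$$\sum_{j\in S}\frac{|\delta_j|}{|\beta_j^\circ|}\le\Big(\sum_{j\in S}\frac{\delta_j^2}{\Theta_{jj}}\Big)^{1/2}\Big(\frac{4s}\Delta\Big)^{1/2}\le C(s/\Delta)^{1/2}\|\delta\|.$$

Moving from $\beta^\circ$ to $\beta^\circ+\delta$ thus increases (5) by at least
$$\mu_1\|\delta\|^2/2-C\lambda(s/\Delta)^{1/2}\|\delta\|.$$
This holds for all $\delta$ under Condition 3(a), and for $\|\delta\|\le1$ under Condition 3(b). By convexity,
$$\|\widehat\beta-\beta^\circ\|\le C\lambda(s/\Delta)^{1/2}=o(\sigma/\sqrt n).\tag{C.4}$$
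Since $(\widehat\beta_j-\beta_j^\circ)^2v_j\le\|\widehat\beta-\beta^\circ\|^2=o(\Delta)$, part (1) follows from (C.2).

For part (2), use (B.8) with $u=H_{SS}^{-1}a$. This expansion also holds under Condition 3(a), where the last term of (B.6) is absent. Applying (P1) and (P2) to the single space $\mathbb R^S$ gives $\|b\|=O_P\{\sigma(s/n)^{1/2}\}$ and $r(u)=O_P(\sigma s/n)\|u\|$. With (C.4) and $s^2=o(n)$, we obtain
$$\sqrt n\,a^T(\widehat\beta_S-\beta_{0,S})=-\frac1{\sqrt n}\sum_{i=1}^ne_i\mathtt X_{i,S}^Tu+o_P(\sigma\|u\|).$$
The summands are independent and centered. They have variance $u^T\Omega u\ge c\sigma^2\|u\|^2$ and fourth moment at most $C\sigma^4\|u\|^4$. Lyapunov's theorem completes the proof. $\square$
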